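\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\LogRet}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}

\begin{document}

\title{A Constant Gap for Fast Universalization of Trading Strategies\\ under Subexponential LPN or LWE}
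\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akcoglu, Drineas and Kao universalized the moving average cross-over strategy and the support and resistance breakout strategy with $k$-day memory. Their algorithm is fast when the decision to go long or short is replaced by a linear function. We show that for the original decision rules, and for their steep continuous approximations, a fast algorithm cannot secure even a small constant fraction of the best growth rate. We assume that, for some $\beta>1/2$, learning parity with noise (at every constant noise rate) or learning with errors in dimension $N$ is hard for circuits of size $2^{N^\beta}$.

For every $\delta>0$, all large $k$, and every polynomial horizon $n\ge k$, we construct a random market on a fixed finite price grid in which the growth rate of perfect foresight is bounded below independently of $k$. The best moving average strategy earns at least a $1-\delta$ fraction of this rate, and any given polynomial-time investor earns at most a $\delta$ fraction, each with probability at least $1-\delta$. The same holds for the breakout strategy, on a finer grid and with foresight restricted to long positions and cash. The main tool is a way to make almost every output of one convolution a different entry of a matrix product. For allocation functions of bounded slope, no such gap exists.
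\end{abstract}

\section{Introduction}
\label{sec-intro}

Suppose that a simple trading rule would have made a fortune on some stock, had its parameters been set correctly. Could an investor who did not know the parameters have done nearly as well? An online algorithm whose average daily log-return always approaches that of the best parameters is called a \emph{universalization} of the rule. Cover \cite{Cover} gave one for constantly rebalanced portfolios, and Kalai and Vempala \cite{KV} made it run in polynomial time. Akcoglu, Drineas and Kao \cite{ADK} carried both results over to other strategies.

Take their moving average strategy $\MA[k]$. It compares two weighted averages of the last $k$ prices, and goes long if the first is larger and short if it is smaller. The weights are the parameters. When the jump between the two positions is smoothed over a width of order $1/t$ on day $t$, the strategy is universalized in \cite{ADK} in time exponential in $k$. Polynomial time is obtained there only after the jump is replaced by a straight line. The situation is the same for their support and resistance strategy $\SR[k]$.

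One may hope to keep the jump and ask for less. Fix $\varepsilon>0$, and ask only that the algorithm come within $\varepsilon$ of the best average daily log-return after polynomially many days, in polynomial time. The degrees of the polynomials may depend on $\varepsilon$. This goal can be met for every fixed Lipschitz smoothing of the jump. We show that, under a standard subexponential cryptographic assumption, it cannot be met for the jump itself or for the smoothing of \cite{ADK}. In our example the best moving average strategy is on the correct side of almost every price change, so no strategy of any kind earns much more. A polynomial-time investor obtains an arbitrarily small fraction of that growth rate. The investor may trade in any way it likes, and the price takes only a constant number of values.

The closest earlier results concern agnostic learning of halfspaces from independent examples. Kalai, Klivans, Mansour and Servedio \cite{KKMS} related that problem to noisy parity. Daniely \cite{Daniely} showed, under an assumption on random XOR formulas, that an efficient learner cannot do much better than guessing even when some halfspace is almost always right. Tiegel \cite{Tiegel} obtained this from lattice assumptions, and Diakonikolas, Kane, Manurangsi and Ren \cite{DKMR} proved a related result for Massart noise. A trading strategy, however, receives no independent examples. Its only input is the price history, which gains one number a day. If $d$-dimensional examples are written into the price one after another, then only about one day in $d$ offers a profit, and the gap in growth rate vanishes as the problem becomes hard.

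Earlier constructions for sliding windows also use few of the days. The parity market of Hasanhodzic, Lo and Viola \cite{HLV}, which separates investors by their memory, has one predictable day in each window. The simulation of circuits by an autoregressive threshold function due to Magen, Joshi and Vardi \cite{MJV} spends $O(s^2)$ steps on $s$ gates. Its consequences for hardness, like those in \cite{DMM}, require the intermediate symbols to be hidden from the learner. Aspnes et al.\ \cite{AFFKK} prove hardness of prediction in a different model, in which a population of traders generates the price.

Our contribution is to make a constant fraction of all days both profitable and hard. We store many secret halfspaces in the weights and many examples in the prices, so that almost every shift of the window pairs a secret with an example that it has not met before. This amounts to multiplying rectangular matrices by one convolution with almost no wasted outputs. We build the required layout from a construction of Cohn, Kleinberg, Szegedy and Umans \cite{CKSU}.

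Section~\ref{sec-model} describes the strategies, the investors and the assumption. Section~\ref{sec-lower} states and proves the lower bound. Section~\ref{sec-upper} shows that it has no analogue for bounded slopes, and Section~\ref{sec-further} lists what remains open.

\section{Strategies and Investors}
\label{sec-model}

We use the market of \cite[Section 2.1]{ADK}, with a fixed rational margin requirement $\alpha\in(0,1]$. One stock has price $p_t\in(0,1]$ at the start of day $t$. Trading takes place on days $0,\dots,n-1$, and the prices $p_{-k},\dots,p_{-1}$ are given as history. During day $t$ a long position is multiplied by $x_t=p_{t+1}/p_t<1+\alpha$, and a short position by $x_t'=1+(1-x_t)/\alpha$. If a fraction $\theta_t\in[0,1]$ of wealth is long and the rest is short, wealth is multiplied by
\begin{equation}
\label{eq-return}
\theta_tx_t+(1-\theta_t)x'_t=1+\frac{D_t}{p_t}(p_{t+1}-p_t),
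\qquad D_t=\theta_t-\frac{1-\theta_t}{\alpha}\in\Big[-\frac1\alpha,1\Big].
\end{equation}
The \emph{neutral} position $\theta_t=1/(1+\alpha)$ has $D_t=0$ and is equivalent to cash. We write $\Ret_n$ for the product of the factors (\ref{eq-return}) over $0\le t<n$, and call $\LogRet_n=\frac1n\log\Ret_n$ the \emph{growth rate}. Logarithms are natural unless a base is shown.

\subsection{Trading Strategies}

Let $\calW_k$ be the simplex of probability vectors in $\R^k$, with vertices $\ve_1,\dots,\ve_k$.

\paragraph{Moving averages, $\MA[k]$.}
The parameter is $\vw=(\vw_F,\vw_S)\in\calW_k^2$. With $\vv_t=(p_{t-1},\dots,p_{t-k})$, the position is $\theta_t=g_t((\vw_F-\vw_S)\cdot\vv_t)$, where the \emph{allocation function} $g_t$ is measurable and takes values in $[0,1]$. We call it \emph{steep} if, for $t\ge1$,
$$
g_t(x)=1\ \text{ for } x\ge 1/t,\qquad g_t(x)=0\ \text{ for } x\le-1/t .
$$
Both the traditional step function and the approximation $g_{(t)}$ of \cite{ADK} are steep.

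\paragraph{Support and resistance, $\SR[k]$.}
The parameter is $\vw\in\calW_k$. The resistance and support levels are
$$
\overline r_t=\sum_{j=1}^kw_j\max(p_{t-1},\dots,p_{t-j}),\qquad
\underline r_t=\sum_{j=1}^kw_j\min(p_{t-1},\dots,p_{t-j}),
$$
and the position is $\theta_t=h_t(p_t-\overline r_t,\,p_t-\underline r_t)$. The traditional step function is long above resistance, short below support, and neutral in between. We call a measurable $h_t$ with values in $[0,1]$ \emph{steep} if, for $t\ge1$, it agrees with the step function whenever both arguments have absolute value at least $1/t$.\footnote{The approximation $h_{(t)}$ is described in \cite{ADK} by analogy with $g_{(t)}$, without a formula. Steepness is the only feature of that analogy that we use.}

\medskip
We measure each strategy against an investor who knows tomorrow's price. Let
$$
\Pi_n(\MA)=\frac1n\sum_{t=0}^{n-1}\log\max(x_t,x_t'),\qquad
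\Pi_n(\SR)=\frac1n\sum_{t=0}^{n-1}\log\max(x_t,1).
$$
The first is the largest growth rate of any sequence of positions. The second is the largest that can be had with long positions and cash.

For a strategy $S$, the universal algorithm $\U(S)$ of \cite{ADK} spreads its initial wealth uniformly over the parameter space and lets each part follow its own parameter. Thus $\Ret_n(\U(S))$ is the uniform average of $\Ret_n(S(\vw))$ over $\vw$ \cite[Lemma 3]{ADK}.

\subsection{Investors of Bounded Size}

An \emph{investor of size $T$} is a randomized Boolean circuit with at most $T$ gates, which may depend on $k$ and $n$. It reads rational prices and outputs positions $\theta_0,\dots,\theta_{n-1}$ in binary, where $\theta_t$ depends only on its coins and on $p_{-k},\dots,p_t$. An online algorithm that runs in time polynomial in $k$ and $n$ gives an investor of polynomial size.

For an even modulus $Q$ and an integer $x$, put $\sg(x)=(-1)^{\lfloor 2x/Q\rfloor}$. This sign depends only on $x$ modulo $Q$. Our assumption has a parameter $\beta\in(1/2,1)$.

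\begin{assumption}
\label{as-hard}
For every $\mu\in(0,1/2)$ there are even moduli $Q=Q(N)\le N^{O(1)}$ and distributions $\chi=\chi(N)$ on $\Z_Q$ such that the following hold for all large $N$. Let $\vs,\va_1,\va_2,\ldots$ be uniform in $\Z_Q^N$ and let $e_1,e_2,\ldots$ have distribution $\chi$, all independently. Put $y_i=\sg(\vs\cdot\va_i+e_i)$.
\begin{enumerate}
\item[(a)] $\Pr[y_1\ne\sg(\vs\cdot\va_1)]\le\mu$.
\item[(b)] Given at most $2^{N^\beta}$ pairs $(\va_i,y_i)$, no circuit of size $2^{N^\beta}$ distinguishes them, with advantage more than $2^{-N^\beta}$, from pairs in which the $y_i$ are independent fair signs.
\end{enumerate}
\end{assumption}

\begin{remark}
Either of two standard conjectures, stated for circuits, implies Assumption~\ref{as-hard}. With $Q=2$ and Bernoulli noise of rate $\mu$, it is the subexponential hardness of learning parity with noise (LPN). The best known algorithms for that problem take time $2^{\Theta(N/\log N)}$ \cite{BKW}. With $Q=2N^2$ and discrete Gaussian noise of width $\Theta(\sqrt N)$, part (b) follows from the subexponential hardness of learning with errors (LWE) \cite{Regev}; compare the assumption in \cite[Section 2]{DKMR}. In that case $\vs\cdot\va_1$ is within $o(1)$ of uniform, so the probability in (a) is at most $2\E|e_1|/Q+o(1)=o(1)$.
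\end{remark}

\section{Limits of Fast Universalization}
\label{sec-lower}

\subsection{The Lower Bound}

\begin{theorem}
\label{thm-main}
Suppose that Assumption~\ref{as-hard} holds. Fix $\gamma\in(1,2\beta)$ and $\delta\in(0,1)$, and let
$$
H=\Big\lceil\frac{100}{\alpha\delta}\Big\rceil,\qquad \tau=\frac1{4H},\qquad T=\exp\big((\log k)^\gamma\big).
$$
Let $k$ be sufficiently large, let $k\le n\le T$, and let $S$ be $\MA[k]$ or $\SR[k]$ with a steep allocation function. There is a random sequence of rational prices of $O(\log k)$ bits each, always satisfying $p_t\in[1/4,1]$, $|x_t-1|\le\delta$ and $\Pi_n(S)\ge\tau/21$, with the following properties.
\begin{enumerate}
\item With probability at least $1-\delta$, some parameter $\vw$ has $\LogRet_n(S(\vw))\ge(1-\delta)\Pi_n(S)$ and, if $n\ge k^2$, also $\LogRet_n(\U(S))\ge(1-\delta)\Pi_n(S)$.
\item For every investor $\A$ of size $T$, with probability at least $1-\delta$, $\LogRet_n(\A)\le\delta\,\Pi_n(S)$.
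\item If $S=\MA[k]$, every price is a multiple of $\tau$ and every daily change is $0$ or $\pm\tau$.
\end{enumerate}
\end{theorem}

The tick $\tau$ does not depend on $k$ or $n$, and $T$ grows faster than every polynomial in $k$. The claim about $\U(S)$ shows that the obstacle is purely computational: the prices reveal enough for an online investor to collect nearly everything.

\begin{corollary}
\label{cor-gap}
Under Assumption~\ref{as-hard} there is an $\varepsilon_0>0$, depending only on $\alpha$, with the following property. Let $S$ be $\MA[k]$ or $\SR[k]$ with a steep allocation function, let $\A$ be a randomized online algorithm running in time polynomial in $k$ and $n$, and let $n=k^C$ for a fixed integer $C\ge1$. For all large $k$ there is a price sequence on which
$$
\sup_{\vw}\LogRet_n(S(\vw))-\E\,\LogRet_n(\A)\ge\varepsilon_0 .
$$
\end{corollary}

The proofs come at the end of this section. We prepare for them by packing inner products into a convolution, turning the inner products into unpredictable signs, and letting the signs drive a price.

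\subsection{Inner Products from a Sliding Window}

The idea can be seen with two decimal digits. Place two weights at positions $7$ and $30$, and two data values at positions $30$ and $7$. Their convolution has the inner product at position $37$. The unwanted products fall at $14$ and $60$, each of which has a digit $0$ or $1$. In a large base, numbers with such a digit are rare, and many inner products can share them as a place for unwanted terms.

Splitting digits between two summands in this way is the construction of \cite[Proposition 4.5]{CKSU}. We apply it on two levels. The split of the low digits names a coordinate, and the split of the high digits names the \emph{value} of the low digits. The second level is what makes each output an inner product of two whole vectors from prescribed lists.

\begin{lemma}
\label{lem-conv}
For every large $d$ there are an integer $L$ with $d\le L\le\exp(O(\log d\,(\log\log d)^2))$, a set $G\subset\{0,\dots,L-1\}$ of size $(1-o(1))L$, and maps $\rho,\kappa:G\to\{0,\dots,L-1\}$ such that $j\mapsto(\rho(j),\kappa(j))$ is injective and the following holds.

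There is a fixed rule that turns any $\vu_0,\dots,\vu_{L-1}\in\R^d$ into a sequence $c(0),\dots,c(L-1)$, by filling each position with zero or with a prescribed coordinate of a prescribed vector. A second such rule turns any $\vf_0,\dots,\vf_{L-1}\in\R^d$ into $z(0),\dots,z(L-1)$. These sequences satisfy $c(0)=0$ and, for every $j\in G$,
\begin{equation}
\label{eq-conv}
z(j)=0,\qquad
\sum_{\lambda+\nu=j}c(\lambda)z(\nu)=\vu_{\rho(j)}\cdot\vf_{\kappa(j)},\qquad
\sum_{\lambda+\nu=j+L}c(\lambda)z(\nu)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $m_1=2\lceil\log_2d\rceil$, and let $q$ be the least power of two with $q\ge m_1^2$. Put $m_2=2m_1\log_2q$, $m=m_1+m_2$ and $L=q^m$. Then $L\ge d$ and $\log L=O(m_1\log^2m_1)$. Write numbers below $L$ with $m$ digits in base $q$, and let $G$ consist of those with no digit equal to $0$ or $1$. We have $|G|/L\ge1-2m/q=1-o(1)$.

Let $I_1$ be the set of the $m_1$ lowest digit positions, and $I_2$ the set of the others. For a set $C$ of positions, let $\bar C$ be its complement, and let $j|_C$ be $j$ with the digits outside $C$ replaced by zero. Put $\xi(j)=j|_{I_1}$. Since $\binom{2r}{r}\ge2^r$, we can choose
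\begin{itemize}
\item distinct sets $A_1,\dots,A_d\subset I_1$, each of size $m_1/2$, and
\item distinct sets $A'_\xi\subset I_2$ for $0\le\xi<q^{m_1}$, each of size $m_2/2$.
\end{itemize}
For $j\in G$ and $1\le i\le d$ define
$$
C(j,i)=A_i\cup A'_{\xi(j)},\qquad
\rho(j)=\xi(j)+j|_{A'_{\xi(j)}},\qquad
\kappa(j)=\xi(j)+j|_{I_2\setminus A'_{\xi(j)}}.
$$
Each digit of $j$ is the larger of the corresponding digits of $\rho(j)$ and $\kappa(j)$, so the pair determines $j$. For each $j\in G$ and each $i$, with $C=C(j,i)$, assign
$$
c(j|_C)=(\vu_{\rho(j)})_i,\qquad z(j|_{\bar C})=(\vf_{\kappa(j)})_i .
$$
Unassigned positions get zero.

These assignments are consistent. The nonzero digits of $j|_C$ occupy exactly $C$, and $C$ determines $i$ and $\xi(j)$. The high digits of $j|_C$ then determine $\rho(j)$. In the same way, $j|_{\bar C}$ determines $i$ and $\kappa(j)$. Since $C$ is nonempty, $j|_C\ne0$ and $j|_{\bar C}\notin G$. Hence $c(0)=0$, and $z$ vanishes on $G$.

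Now fix $j\in G$. Suppose that $\lambda+\nu\equiv j\pmod L$ for assigned positions $\lambda=j'|_{C'}$ and $\nu=j''|_{\bar C''}$, where $C'=C(j',i')$ and $C''=C(j'',i'')$. If $C'\ne C''$, then $C''\setminus C'$ is nonempty, because the two sets have the same size. At a position in $C''\setminus C'$ both $\lambda$ and $\nu$ have digit zero. The digit of $\lambda+\nu$ there is the incoming carry, which is $0$ or $1$. This contradicts $j\in G$.

Therefore $C'=C''$, which gives $i'=i''=:i$ and $\xi(j')=\xi(j'')$. The addition has no carries, so $\lambda+\nu<L$. This proves the last identity in (\ref{eq-conv}) and shows that $\lambda+\nu=j$. The low digits of $j$ agree with those of $j'$ on $A_i$ and with those of $j''$ on $I_1\setminus A_i$, so $\xi(j)=\xi(j')$. It follows that $C'=C(j,i)$, $\lambda=j|_{C'}$ and $\nu=j|_{\bar C'}$. Conversely, each $i$ gives one such pair, and these $d$ pairs are distinct. Their products add up to $\vu_{\rho(j)}\cdot\vf_{\kappa(j)}$.
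\end{proof}

\begin{remark}
For each value of $\xi$, the outputs $j\in G$ with $\xi(j)=\xi$ are the entries of one matrix product with inner dimension $d$. Coppersmith \cite{Copp} showed that very thin matrix products cost little more than the size of their output. Here we need the overhead to be at most a constant factor, and the entries must appear as outputs of the convolution with no further arithmetic.
\end{remark}

\subsection{Unpredictable Signs}

The next lemma adapts a device used in \cite{Daniely,Tiegel,DKMR}. A sum of $N$ bounded independent terms usually lies in a range of length about $\sqrt N$, and on that range a polynomial of about the same degree can follow a periodic sign.

\begin{lemma}
\label{lem-lift}
Let $Q\le N^{O(1)}$ be even. There are integers $d,B=\exp(O(\sqrt N\log^2N))$, with $d\ge N$, and maps $\vu:\Z_Q^N\to\{-B,\dots,B\}^d$ and $\vf:\Z_Q^N\to\{0,1\}^d$ such that $\vu(\vs)\cdot\vf(\va)$ is always odd. For independent uniform $\vs$ and $\va$, its sign is $\sg(\vs\cdot\va)$ with probability $1-o(1)$. The map $\vf$ is computable in time polynomial in $d$.
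\end{lemma}

\begin{proof}
Let $X=\sum_{i=1}^N(s_ia_i\bmod Q)$, added as integers, and let $Y=2X/Q$. Then $\sg(\vs\cdot\va)=(-1)^{\lfloor Y\rfloor}$, and $Y$ is a sum of $N$ independent terms in $[0,2]$. Put $W=\lceil\sqrt N\log N\rceil$. By Hoeffding's inequality \cite{Hoeffding},
$$
\Pr[\,|Y-\E Y|\ge W\,]\le2\exp(-W^2/(2N))=o(1).
$$
Let $j_0=\lfloor\E Y\rfloor-W$ and
$$
F=(-1)^{j_0}\prod_{j=j_0+1}^{j_0+2W}(jQ-1-2X).
$$
Each factor is odd, and the $j$-th is negative exactly when $j\le\lfloor Y\rfloor$. If $|Y-\E Y|<W$, there are $\lfloor Y\rfloor-j_0$ negative factors, so $F$ has sign $(-1)^{\lfloor Y\rfloor}$.

Let $\phi(\va)\in\{0,1\}^{NQ+1}$ list the constant $1$ and the indicators of the events $a_i=r$, for $1\le i\le N$ and $r\in\Z_Q$. Each factor of $F$ is a linear form in $\phi(\va)$. Its coefficients are integers that depend only on $\vs$ and $j$, and for large $N$ they have absolute value at most $4NQ$. Let $\vf(\va)=\phi(\va)^{\otimes2W}$, and let $\vu(\vs)$ be $(-1)^{j_0}$ times the tensor product of the coefficient vectors. Then $\vu(\vs)\cdot\vf(\va)=F$, with $d=(NQ+1)^{2W}$ and $B=(4NQ)^{2W}$.
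\end{proof}

We now fix the parameters for the rest of the section. Let $\gamma,\delta,H,\tau,T$ and $n$ be as in Theorem~\ref{thm-main}. Choose $\gamma'$ with $\gamma/\beta<\gamma'<2$, and put
$$
\mu=\frac{\delta}{4H},\qquad N=\lceil(\log k)^{\gamma'}\rceil .
$$
Take $Q$ and $\chi$ from Assumption~\ref{as-hard}, then $d$ and $B$ from Lemma~\ref{lem-lift}, and then $L,G,\rho,\kappa$ from Lemma~\ref{lem-conv}. Since $\log L=O(\sqrt N\log^4N)=o(\log k)$ and $\gamma<\gamma'\beta$, we have
\begin{equation}
\label{eq-params}
L\to\infty,\qquad d,B,L=k^{o(1)},\qquad \log T=o(N^\beta).
\end{equation}
From here on, $o(\cdot)$ refers to $k\to\infty$ and is uniform in $n$, the investor and the allocation function.

Draw independent uniform \emph{secrets} $\vs_0,\dots,\vs_{L-1}\in\Z_Q^N$. For each \emph{block} $b=0,\dots,n-1$, draw independent uniform \emph{queries} $\va_{b,0},\dots,\va_{b,L-1}\in\Z_Q^N$. Lemma~\ref{lem-conv} turns the vectors $\vu(\vs_0),\dots,\vu(\vs_{L-1})$ into a sequence $c$ with $|c(\lambda)|\le B$. For each $b$, it turns $\vf(\va_{b,0}),\dots,\vf(\va_{b,L-1})$ into a sequence $z_b$ of zeros and ones. For $j\in G$ define a \emph{score} and a \emph{sign},
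\begin{equation}
\label{eq-score}
\sigma_{b,j}=\sum_{\lambda+\nu=j}c(\lambda)z_b(\nu)=\vu(\vs_{\rho(j)})\cdot\vf(\va_{b,\kappa(j)}),\qquad
y_{b,j}=\sg\big(\vs_{\rho(j)}\cdot\va_{b,\kappa(j)}+e_{b,j}\big),
\end{equation}
where the $e_{b,j}$ are independent draws from $\chi$. List the pairs $(b,j)$ in lexicographic order, and write $\sigma_i$ and $y_i$ for the score and sign of the $i$-th pair, starting from $i=0$.

The scores predict the signs, but the queries do not help a small circuit to predict them. The proof of the second fact is the usual hybrid argument for pseudorandom synthesizers \cite{NR}.

\begin{lemma}
\label{lem-signs}
For large $k$, (1) $|\sigma_i|\ge1$ and $\Pr[y_i\sigma_i<0]\le2\mu$ for every $i$. (2) If a randomized circuit of size $T^{O(1)}$ is given all the queries and all the signs, its acceptance probability changes by $o(1)$ when the signs are replaced by independent fair signs.
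\end{lemma}

\begin{proof}
Statement (1) follows from Lemma~\ref{lem-lift} and Assumption~\ref{as-hard}(a).

For (2), let the $r$-th hybrid, $0\le r\le L$, replace the signs $y_{b,j}$ with $\rho(j)<r$ by fair ones. Hybrids $r$ and $r+1$ differ only in the signs with $\rho(j)=r$. These signs use the one secret $\vs_r$, which is used nowhere else. They use distinct queries, because $(\rho,\kappa)$ is injective. Together with their queries, they are therefore a list of at most $nL$ pairs of one of the two kinds in Assumption~\ref{as-hard}(b).

All the remaining randomness is independent of this list. It consists of the other secrets and queries, the noise terms and fair replacements for the other signs, and the coins of the circuit. By averaging, we can fix it without decreasing the advantage. The whole input is then computed from the list by a circuit of size $T^{O(1)}$. By (\ref{eq-params}) and Assumption~\ref{as-hard}(b), consecutive hybrids are distinguished with advantage at most $2^{-N^\beta}$. The total is at most $L2^{-N^\beta}=o(1)$.
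\end{proof}

\subsection{From Signs to Prices}

To keep the price bounded, we let the signs drive a reflecting walk on $\{-H,\dots,H\}$. Put $\ell_0=0$. If $|\ell_i|<H$, step $i$ is \emph{free} and $\ell_{i+1}=\ell_i+y_i$. Otherwise step $i$ is \emph{forced} and moves one unit towards zero. The \emph{walk price} is
$$
P_i=\tfrac12+\tau\ell_i\in[\tfrac14,\tfrac34].
$$

A \emph{carrier} is a price sequence computed from the queries and signs by a circuit of size $T^{O(1)}$, together with fixed \emph{trial days} $0\le t_0<\dots<t_{M-1}<n$. We require the following, uniformly over all values of the queries and signs.
\begin{enumerate}
\item[(C1)] $M\ge n/7$. For all $t$, $p_t\in[1/4,1]$ and $|p_{t+1}-p_t|\le2\tau$.
\item[(C2)] The prices up to and including $p_{t_i}$ depend only on the queries and on $y_0,\dots,y_{i-1}$.
\item[(C3)] On trial day $t_i$ the price changes by $P_{i+1}-P_i+o(1)$. The absolute changes on all other days add up to $o(n)$.
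\end{enumerate}
Let $\Phi$ be the number of forced steps among the first $M$.

\begin{lemma}
\label{lem-carrier}
For large $k$, every carrier has the following properties.
(1) $\Pi_n(\MA)\ge\Pi_n(\SR)\ge\tau M/(3n)$.
(2) With probability $1-o(1)$, $\Phi\le M/H$.
(3) For every investor $\A$ of size $T$, with probability $1-o(1)$, $\log\Ret_n(\A)\le5\tau M/(\alpha H)$.
\end{lemma}

\begin{proof}
The first inequality in (1) holds because $\max(x_t,x_t')\ge1$. For the second, note that $\log\max(x_t,1)=\frac12(|\log x_t|+\log x_t)$. Since prices lie in $[1/4,1]$, we have $|\log x_t|\ge|p_{t+1}-p_t|$ and $\sum_t\log x_t\ge-\log4$. So $n\Pi_n(\SR)\ge\tau M/2-o(n)\ge\tau M/3$.

We first prove (2) and (3) for independent fair signs. A free step increases $\ell_i^2$ by $1+2\ell_iy_i$, and a forced step increases it by $1-2H$. Hence
$$
0\le\ell_M^2=M-2H\Phi+2Z,\qquad Z=\sum_{i<M,\ i\text{ free}}\ell_iy_i .
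$$
The terms of $Z$ are martingale differences, so $\E Z^2\le H^2M$. By Chebyshev's inequality, $Z\le M/2$ with probability $1-o(1)$, and then $\Phi\le M/H$.

Next apply $\log(1+u)\le u$ to (\ref{eq-return}). Since $|D_t/p_t|\le4/\alpha$, condition (C3) gives
$$
\log\Ret_n(\A)\le\tau\sum_{i<M,\ i\text{ free}}\frac{D_{t_i}}{p_{t_i}}\,y_i+\frac{4\tau}{\alpha}\Phi+o(n).
$$
Condition on the queries and the coins of $\A$. By (C2), the terms of the sum are bounded martingale differences, so the sum is at most $n^{2/3}$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, $\log\Ret_n(\A)\le4\tau M/(\alpha H)+o(n)$. For large $k$ this implies
$$
\Ret_n(\A)\le R^*:=\lfloor\exp(5\tau M/(\alpha H))\rfloor .
$$

Given the queries and signs, a circuit of size $T^{O(1)}$ can compute $\Phi$ and the prices, run $\A$, compute the rational number $\Ret_n(\A)$ exactly, and compare it with the $O(n)$-bit constant $R^*$. By Lemma~\ref{lem-signs}(2), the events $\Phi\le M/H$ and $\Ret_n(\A)\le R^*$ have probability $1-o(1)$ for the true signs as well.
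\end{proof}

\subsection{Applications to the Two Strategies}

It remains to build carriers from which the strategies can read the scores. In both carriers, $p_t=1/2$ for $t\le0$.

\begin{lemma}
\label{lem-ma}
For large $k$ there is a carrier whose prices are multiples of $\tau$ and change by at most $\tau$ a day, and there is a parameter $(\vw_F,\vw_S)\in\calW_k^2$, depending only on the secrets, such that on every trial day
$$
(\vw_F-\vw_S)\cdot\vv_{t_i}=\frac{\tau\,\sigma_i}{(2L-2)B}.
$$
\end{lemma}

\begin{proof}
Concatenate the blocks by setting $z(bL+\nu)=z_b(\nu)$, and let $z$ vanish at negative arguments. \emph{Slot} $m=bL+j$, where $0\le j<L$, consists of days $2m$ and $2m+1$.
\begin{itemize}
\item If $j\notin G$, the price rises by $\tau z(m)$ on day $2m$ and falls by the same amount on day $2m+1$.
\item If $j\in G$, the price is unchanged on day $2m$. Day $2m+1$ is the trial day $t_i$ of the pair $(b,j)$, and on it the price moves from $P_i$ to $P_{i+1}$.
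\end{itemize}
Each slot begins at the current walk price, so all prices are multiples of $\tau$ in $[1/4,3/4+\tau]$. Since $|G|=(1-o(1))L$ and $L=o(n)$, we have $M=(1/2-o(1))n$, and only $o(n)$ slots before day $n$ are of the first kind. Conditions (C1)--(C3) follow.

Because $z_b$ vanishes on $G$, the identity $p_{2m+1}-p_{2m}=\tau z(m)$ holds for both kinds of slot. It also holds for negative $m$. Define
$$
\vw_S=\frac1{2L-2}\sum_{r=2}^{2L-1}\ve_r,\qquad
\vw_F=\vw_S+\frac1{(2L-2)B}\sum_{\lambda=1}^{L-1}c(\lambda)\,(\ve_{2\lambda}-\ve_{2\lambda+1}).
$$
Both lie in $\calW_k$, since $|c(\lambda)|\le B$ and $2L\le k$. On a trial day $t=2m+1$ we have $p_{t-2\lambda}-p_{t-2\lambda-1}=\tau z(m-\lambda)$. Using $c(0)=0$, we obtain
$$
(\vw_F-\vw_S)\cdot\vv_t=\frac{\tau}{(2L-2)B}\sum_{\lambda=0}^{L-1}c(\lambda)\,z(bL+j-\lambda).
$$
The terms with $\lambda\le j$ add up to $\sigma_{b,j}$. The terms with $\lambda>j$ vanish if $b=0$. If $b>0$, they add up to zero by the last identity in (\ref{eq-conv}), applied to $z_{b-1}$.
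\end{proof}

The breakout strategy sees only running maxima and minima, which would erase small movements inside the range of the walk. We therefore write each block as a slow decline above that range.

\begin{lemma}
\label{lem-sr}
For large $k$ there is a carrier whose prices are multiples of $1/(128H^2L^3)$, and there is a parameter $\vw\in\calW_k$, depending only on the secrets, such that on every trial day $t=t_i$
$$
p_t-\overline r_t=\frac{\sigma_i}{8L^3B},\qquad p_t-\underline r_t\ge\frac1{4L}.
$$
\end{lemma}

\begin{proof}
Divide time into periods of $6L+8H$ days, one for each block $b$. Each period begins and ends at the current walk price. Within period $b$, renumber the days as $-4H,\dots,6L+4H-1$. Put $t^*=4L+4H$ and $J=2L+4H$. The period has four stages.
\begin{enumerate}
\item On days $-4H,\dots,-1$ the price rises in equal steps to $p_0=1$.
\item On days $0,\dots,4L-1$ it is unchanged, except that on day $2L+2\nu$ it falls by $z_b(\nu)/(8L)$, for $0\le\nu<L$. Thus $1=p_0\ge\dots\ge p_{4L}\ge7/8$.
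\item On days $4L,\dots,t^*-1$ it falls in equal steps to the current walk price.
\item For $0\le j<L$, let $t=t^*+2j+1$. If $j\notin G$, the price is unchanged on days $t-1$ and $t$. If $j\in G$, then $t$ is the trial day $t_i$ of the pair $(b,j)$, and
\begin{equation}
\label{eq-nudge}
p_{t-1}=P_i,\qquad
p_t=\Big(1-\frac2L\Big)p_{t-1}+\frac1{L^2}\sum_{r=J}^{J+2L-1}p_{t-r},\qquad
p_{t+1}=P_{i+1}.
\end{equation}
\end{enumerate}
For a trial day $t$ and $0\le\lambda<L$, we have $t-J-2\lambda-1=2L+2(j-\lambda)$. So every index $t-r$ in (\ref{eq-nudge}) lies between $2$ and $4L-1$, and
\begin{equation}
\label{eq-read}
p_{t-J-2\lambda-1}-p_{t-J-2\lambda}=\frac{z_b(j-\lambda)}{8L},
\end{equation}
where $z_b$ is zero at negative arguments. Each difference $p_{t-r}-p_{t-1}$ in (\ref{eq-nudge}) lies in $[1/8,3/4]$, so
\begin{equation}
\label{eq-small}
\frac1{4L}\le p_t-p_{t-1}\le\frac3{2L}.
\end{equation}

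In the first three stages each step is at most $\tau$, and the total movement is at most $3/2$. By (\ref{eq-small}), the movement on the non-trial days of the fourth stage is also at most $3/2$, and the change on trial day $t_i$ is $P_{i+1}-P_i+O(1/L)$. Since $L\to\infty$ and $L=o(n)$, we get $M=(1/6-o(1))n$, and (C1)--(C3) follow. The stated common denominator can be read off from the four stages.

Now let
$$
\vw=\Big(1-\frac2L\Big)\ve_1+\frac1{L^2}\sum_{\lambda=0}^{L-1}
\Big[\Big(1+\frac{c(\lambda)}B\Big)\ve_{J+2\lambda}+\Big(1-\frac{c(\lambda)}B\Big)\ve_{J+2\lambda+1}\Big].
$$
This lies in $\calW_k$, since $J+2L\le k$. The price does not increase during the second and third stages, and by (\ref{eq-small}) it stays below $7/8$ during the fourth. Hence, on a trial day, $\max(p_{t-1},\dots,p_{t-r})=p_{t-r}$ for $r=1$ and for $J\le r<J+2L$. By (\ref{eq-nudge}), (\ref{eq-read}) and (\ref{eq-score}),
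$$
\overline r_t=p_t-\frac1{L^2B}\sum_{\lambda=0}^{L-1}c(\lambda)\frac{z_b(j-\lambda)}{8L}
=p_t-\frac{\sigma_{b,j}}{8L^3B}.
$$
Finally, $\underline r_t\le p_{t-1}$, so (\ref{eq-small}) gives $p_t-\underline r_t\ge1/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take the carrier and the parameter $\vw^*$ from Lemma~\ref{lem-ma} or Lemma~\ref{lem-sr}, according to $S$. These lemmas give statement 3 and the bound on the number of bits. By (C1), $|x_t-1|\le8\tau\le\alpha\delta/50$, so the market also respects the margin condition. Lemma~\ref{lem-carrier}(1) gives
\begin{equation}
\label{eq-pi}
n\Pi_n(S)\ge\frac{\tau M}3\ge\frac{\tau n}{21}.
\end{equation}
Statement 2 follows from Lemma~\ref{lem-carrier}(3) and (\ref{eq-pi}), since $5/(\alpha H)\le\delta/20$.

For statement 1, let $K$ be the set of parameters $(1-\frac1k)\vw^*+\frac1k\vw'$, where $\vw'$ ranges over the parameter space. By (\ref{eq-params}) and $|\sigma_i|\ge1$, on a trial day each argument of the allocation function at $\vw^*$ has absolute value at least $k^{-1/4}$. Replacing $\vw^*$ by $\vw\in K$ changes an argument by at most $2/k$. The argument therefore keeps its sign and has absolute value at least $k^{-1/2}$. By steepness, on every trial day $t_i\ge\sqrt k$, the strategy $S(\vw)$ is fully long if $\sigma_i>0$. If $\sigma_i<0$, it is fully short for $\MA[k]$ and neutral for $\SR[k]$.

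Call a trial day $t_i$ \emph{good} if $t_i\ge\sqrt k$, step $i$ is free, and $y_i\sigma_i>0$. By (C3), on a good day the price moves in the direction of $\sigma_i$. So $S(\vw)$ earns exactly that day's term of $n\Pi_n(S)$.

On every day and for every position, $|D_t(p_{t+1}-p_t)/p_t|\le4|p_{t+1}-p_t|/\alpha\le1/2$. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, the log-returns of any two positions on day $t$ differ by at most
\begin{equation}
\label{eq-daily}
\frac{16}{\alpha}\,|p_{t+1}-p_t| .
\end{equation}
Let $\Psi$ be the number of $i<M$ with $y_i\sigma_i<0$. Adding (\ref{eq-daily}) over the days that are not good, and using (C3) and $\sqrt k=o(n)$, we get
$$
n\Pi_n(S)-\log\Ret_n(S(\vw))\le\frac{16\tau}{\alpha}(\Phi+\Psi)+o(n)\qquad\text{for all }\vw\in K .
$$
As in the analysis of Blum and Kalai \cite{BK}, $K$ is a copy of the parameter space scaled by $1/k$, so it has at least a $k^{-2k}$ fraction of the volume. The same bound therefore holds for $\U(S)$ with an extra term $2k\log k$, which is $o(n)$ when $n\ge k^2$.

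By Lemma~\ref{lem-signs}(1), $\E\Psi\le2\mu M=\delta M/(2H)$. Markov's inequality gives $\Psi\le M/H$ with probability at least $1-\delta/2$. Together with Lemma~\ref{lem-carrier}(2), this shows that with probability at least $1-\delta$ the shortfall is at most
$$
\frac{32\tau M}{\alpha H}+o(n)\le\frac{33\,\delta\tau M}{100}\le\delta\,n\Pi_n(S),
$$
where the last step is (\ref{eq-pi}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-gap}]
Use the market above with $\delta=\alpha/200$ and any $\gamma\in(1,2\beta)$. For large $k$, we have $n\le T$ and $\A$ is an investor of size $T$. Let $\Delta=\sup_\vw\LogRet_n(S(\vw))-\LogRet_n(\A)$. By Theorem~\ref{thm-main} and (\ref{eq-pi}), $\Delta\ge(1-2\delta)\tau M/(3n)$ with probability at least $1-2\delta$. By (\ref{eq-daily}) and (C3), $\Delta\ge-17\tau M/(\alpha n)$ always. Hence
$$
\E\Delta\ge\Big(\frac{(1-2\delta)^2}{3}-\frac{34\delta}{\alpha}\Big)\frac{\tau M}{n}\ge\frac{\tau}{50}=:\varepsilon_0 .
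$$
Some price sequence attains at least this average.
\end{proof}

\section{Fast Approximation for Bounded Slopes}
\label{sec-upper}

Theorem~\ref{thm-main} uses the freedom, allowed in \cite{ADK}, for the slope of the allocation function to grow with time. We record that a constant gap is impossible without large slopes. The proof is a routine use of Maurey's sampling argument \cite{Pisier}.

\begin{theorem}
\label{thm-upper}
Let $S$ be $\MA[k]$ or $\SR[k]$, with allocation functions that are $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\ge1$. Let $0<\varepsilon\le1/2$ and $m=\lceil4\Lambda^2/\varepsilon^4\rceil$. There is a deterministic online algorithm $\A$, using $k^{O(m)}$ arithmetic operations and evaluations of the allocation function per day, such that on every price sequence
$$
\LogRet_n(\A)\ge\sup_\vw\LogRet_n(S(\vw))-3\varepsilon-\frac{2m\log k}{n}.
$$
\end{theorem}

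\begin{proof}
Let $\bar S$ replace each position $\theta$ of $S$ by $(1-\varepsilon)\theta+\varepsilon/2$. This lowers each daily log-return by at most $-\log(1-\varepsilon)\le2\varepsilon$. The new daily return is at least $\frac\varepsilon2\max(x_t,x'_t)$, so its logarithm is a $(2/\varepsilon)$-Lipschitz function of $\theta$. The algorithm divides its initial wealth equally among the strategies $\bar S(\hat\vw)$ whose weights are all multiples of $1/m$, and lets each part run. There are at most $k^{2m}$ of them.

Fix the prices and a parameter $\vw$. Form $\hat\vw$ by replacing each probability vector in $\vw$ with the empirical distribution of $m$ independent draws from it. The inner product of such a vector with a fixed vector in $[0,1]^k$ changes by at most $1/(2\sqrt m)$ in expected absolute value. Each day's position depends on two such inner products, so it changes by at most $\Lambda/\sqrt m\le\varepsilon^2/2$ in expected absolute value. Therefore
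$$
\E\,\LogRet_n(\bar S(\hat\vw))\ge\LogRet_n(\bar S(\vw))-\varepsilon\ge\LogRet_n(S(\vw))-3\varepsilon .
$$
Some $\hat\vw$ does at least this well, and $\A$ gave it at least a $k^{-2m}$ share of the initial wealth.
\end{proof}

\section{Further Research}
\label{sec-further}

Under Assumption~\ref{as-hard}, the fast universalization of \cite{ADK} cannot be extended to the steep forms of its two trading strategies, even if a small constant loss per day is allowed, or a loss of any fixed fraction of the growth rate. Three questions remain.

Our bound on the size of the investor is quasi-polynomial in $k$, while direct evaluation of $\U(S)$ is exponential. The limitation comes from Lemma~\ref{lem-lift}, and we do not know whether a constant gap persists against investors of size $2^{k^{c}}$ for some $c>0$.

Theorem~\ref{thm-upper} gives polynomial time for bounded slopes. The arguments of the allocation functions in Lemmas~\ref{lem-ma} and~\ref{lem-sr} have absolute value at least $k^{-o(1)}$, so a suitable slope $k^{o(1)}$ already gives a constant gap. The case of slopes polylogarithmic in $k$ is open.

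Finally, our markets are artificial, and the weights $\vw_F$ oscillate from one lag to the next. It would be interesting to know which restrictions on the shape of the weights, short of a bounded number of parameters, make fast universalization possible.

\begin{thebibliography}{99}

\bibitem{ADK}
K.~Akcoglu, P.~Drineas, and M.-Y. Kao.
Fast universalization of investment strategies with provably good relative returns.
arXiv:cs/0204019, 2002. Journal version: \emph{SIAM Journal on Computing}, 34(1):1--22, 2004. Our numbering refers to the arXiv version.

\bibitem{AFFKK}
J.~Aspnes, D.~F. Fischer, M.~J. Fischer, M.-Y. Kao, and A.~Kumar.
Towards understanding the predictability of stock markets from the perspective of computational complexity.
arXiv:cs/0010021, 2000.

\bibitem{BK}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35(3):193--205, 1999.

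\bibitem{BKW}
A.~Blum, A.~Kalai, and H.~Wasserman.
Noise-tolerant learning, the parity problem, and the statistical query model.
\emph{Journal of the ACM}, 50(4):506--519, 2003.

\bibitem{CKSU}
H.~Cohn, R.~Kleinberg, B.~Szegedy, and C.~Umans.
Group-theoretic algorithms for matrix multiplication.
In \emph{Proceedings of FOCS}, 2005. arXiv:math/0511460.

\bibitem{Copp}
D.~Coppersmith.
Rapid multiplication of rectangular matrices.
\emph{SIAM Journal on Computing}, 11(3):467--471, 1982.

\bibitem{Cover}
T.~M. Cover.
Universal portfolios.
\emph{Mathematical Finance}, 1(1):1--29, 1991.

\bibitem{Daniely}
A.~Daniely.
Complexity theoretic limitations on learning halfspaces.
In \emph{Proceedings of STOC}, 2016.

\bibitem{DKMR}
I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren.
Cryptographic hardness of learning halfspaces with Massart noise.
arXiv:2207.14266, 2022.

\bibitem{DMM}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
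Stochastic autoregressive learning.
arXiv:2608.07224, 2026.

\bibitem{HLV}
J.~Hasanhodzic, A.~W. Lo, and E.~Viola.
A computational view of market efficiency.
arXiv:0908.4580, 2009.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KKMS}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio.
Agnostically learning halfspaces.
\emph{SIAM Journal on Computing}, 37(6):1777--1805, 2008.

\bibitem{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for universal portfolios.
In \emph{Proceedings of FOCS}, pages 486--491, 2000.

\bibitem{MJV}
R.~Magen, N.~Joshi, and G.~Vardi.
The surprising expressivity of a single neuron with autoregressive chain-of-thought.
arXiv:2610.17283, 2026.

\bibitem{NR}
M.~Naor and O.~Reingold.
Synthesizers and their application to the parallel construction of pseudo-random functions.
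\emph{Journal of Computer and System Sciences}, 58(2):336--375, 1999.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Regev}
O.~Regev.
On lattices, learning with errors, random linear codes, and cryptography.
\emph{Journal of the ACM}, 56(6), 2009.

\bibitem{Tiegel}
S.~Tiegel.
Hardness of agnostically learning halfspaces from worst-case lattice problems.
In \emph{Proceedings of COLT}, 2023. arXiv:2207.14030.

\end{thebibliography}

\end{document}
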